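\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}

\begin{document}

\title{\bf Estimating a normalizing constant from samples requires polynomial sequential depth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bridge sampling turns samples from a density into an estimate of its normalizing constant using one batch of density evaluations. Annealing methods instead need long chains of dependent evaluations. Learned transformations aim to make the first approach reliable in high dimensions. In this paper, we show that no estimator of small sequential depth can be reliable, even on smooth, strongly log-concave densities. There is a constant $c>0$ such that, in dimension $d$, an estimator with $\exp(d^c)$ exact samples, $\exp(d^c)$ evaluations of the density and all its derivatives, and $d^c$ rounds of adaptivity misses the log normalizing constant of some such density by $d^c$, with probability tending to one. Polynomially many sequential evaluations solve the same problem without any samples. We also show that on these densities a learned transformation leaves the optimal Bridge estimator with superpolynomial asymptotic error, even when its training is fully sequential. In addition, we extend Eldan's theorem that random points do not determine the volume of a convex body to algorithms that also make $d^c$ rounds of membership queries.
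\end{abstract}

\section{Introduction}\label{sec:intro}

Marginal likelihoods, Bayes factors and free energy differences are computed from normalizing constants. In many applications, samples from the density of interest are already available when its normalizing constant is needed. There are then two ways to proceed. Path sampling \citep{gelman} and annealed importance sampling \citep{neal} simulate from intermediate densities, typically with long Markov chains. Bridge sampling \citep{bennett,mengwong} reuses the existing samples and needs only a batch of density evaluations, all of which can be made in parallel.

The Bridge estimator is accurate only when the target overlaps a reference density. Warp transformations \citep{mengschilling,wang} and Gaussianized Bridge sampling \citep{jia} use the samples to increase this overlap, and the learned harmonic mean estimator \citep{polanska} has a similar aim. The $f$-GAN-Bridge estimator ($f$-GB) of \citet{xing} goes further. It trains a transformation to minimize the asymptotic error of the Bridge estimator, and each training step evaluates the unnormalized density at new points chosen in light of the previous steps. Thus $f$-GB lies between one-batch estimators and annealing. This raises a question about all these methods: once samples are available, are many rounds of adaptive evaluation still necessary? Or could a better estimator recover the normalizing constant from the samples and a few large batches?

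In this paper, we show that polynomially many rounds are necessary. The result allows exact independent samples and unlimited computation, and it makes no assumption on the form of the estimator. The hard targets are smooth and strongly log-concave, so multimodality and slow mixing play no part.

\subsection{Summary of our contributions}

Our main result is Theorem \ref{thm:main}. With $B=\lfloor d^{1/700}\rfloor$, an estimator that uses $e^B$ samples and $e^B$ evaluations in $B$ rounds cannot in general locate the log normalizing constant to within $B$. To our knowledge, no superpolynomial lower bound was known for log-concave targets when samples may be followed by even one round of evaluations at freely chosen points. We have not optimized the exponent.

Section \ref{sec:related} reviews Bridge sampling and earlier lower bounds. Section \ref{sec:depth} states the main theorem, and Section \ref{sec:construction} constructs the hard densities. Sections \ref{sec:learned} and \ref{sec:volume} apply the construction to learned transformations and to convex bodies. Section \ref{sec:conclusion} discusses what remains open. Proofs of the propositions are in the supplementary material.

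\section{Bridge sampling and related works}\label{sec:related}

Let $q_i=\tilde q_i/Z_i$, $i=1,2$, be densities on $\R^d$, and suppose we have $n_i$ independent samples from $q_i$. Put $n=n_1+n_2$ and $s_i=n_i/n$. Bridge estimators replace the expectations in the identity $Z_1/Z_2=E_{q_2}(u\tilde q_1)/E_{q_1}(u\tilde q_2)$ by sample averages. For the best function $u$, the leading term of the relative mean square error is \citep{mengwong}
\begin{equation}\label{eq:re}
RE^2(q_1,q_2)=\frac1{ns_1s_2}\left[\left(\int\frac{q_1q_2}{s_1q_1+s_2q_2}\right)^{-1}-1\right].
\end{equation}
\citet{xing} shows that an idealized version of $f$-GB minimizes \eqref{eq:re} over a given family of transformations of $q_1$. \citet{micaletto} gives finite-sample guarantees for Bridge sampling, with lower bounds for estimators that do not use the base measure. \citet{diagnostics} document failures of Bridge sampling on high dimensional posteriors. These results leave open what can be achieved by an estimator that is free to evaluate the density anywhere.

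\subsection{Lower bounds from samples and from queries}

The closest earlier result is due to \citet{eldan}: polynomially many uniform points do not determine the volume of a convex body up to a constant factor. His proof builds two random bodies of different volumes whose samples have nearly the same law. We follow this plan, but his model does not allow the algorithm to query the body.

Without samples, \citet{ge} prove a nearly linear lower bound on the total number of queries needed for a log-concave normalizing constant. Lower bounds on the number of rounds go back to \citet{nemirovski} in convex optimization; see also \citet{bubeck}, and \citet{zhou} for sampling. These arguments hide a fixed structure, such as a list of directions, that queries uncover one step at a time. They do not account for samples, which carry information about the whole structure at once.

We replace the linear forms in Nemirovski's construction by random fields, so that what is learned near one point is useless further away. The fields are smoothed versions of random binning features \citep{rahimi}, built from the projections used in locality-sensitive hashing \citep{datar}. We also use moment matching, as in lower bounds for support size estimation \citep{raskhodnikova,wuyang}, and comparison with a planted model \citep{achlioptas}.

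\section{Bridge estimators and sequential depth}\label{sec:depth}

It is enough to consider one unknown normalizing constant, since the other density may be the standard Normal $\gamma$. Write $Z_V=\int e^{-V}$ and $q_V=e^{-V}/Z_V$.

\begin{definition}[Target class]
Let $\cV_d$ be the set of infinitely differentiable $V:\R^d\to\R$ such that $\frac12I\preceq\nabla^2V\preceq dI$ everywhere and $V(x)=|x|^2/2$ for $|x|\ge4\sqrt d$.
\end{definition}

\begin{definition}[$(N,R)$-estimator]
An $(N,R)$-estimator receives independent samples $\omega_1,\dots,\omega_N\sim q_V$ and then makes at most $N$ queries in $R$ rounds. A query at $x$ returns the exact values of $V$ and all its partial derivatives at $x$. The queries of each round, and the final output, are arbitrary measurable functions of the samples, the answers from earlier rounds and an independent random seed.
\end{definition}

A Bridge estimator whose transformation is fitted to the samples has $R=1$, or $R=2$ if the fit also uses density values at the samples. The $f$-GB estimator uses one round per training step and one more for the Bridge step.

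\begin{theorem}[Sequential depth is necessary]\label{thm:main}
Let $d$ be sufficiently large, $B=\lfloor d^{1/700}\rfloor$ and $N=\lfloor e^B\rfloor$. For every $(N,B)$-estimator with real output $\hat L$, there is a $V\in\cV_d$ such that
\[
\Pr\big(|\hat L-\log Z_V|\le B\big)\le 3/B .
\]
\end{theorem}

In the other direction, annealing estimates $Z_V$ to relative error $\epsilon$ with a number of value and gradient queries polynomial in $d$, the condition number and $1/\epsilon$ \citep{ge}. The minimizer needed by that algorithm can be found by gradient descent. Hence, at polynomial total cost, the number of rounds required on $\cV_d$ is $d^{\Theta(1)}$ both with and without samples.

\section{Hiding $Z_V$ via random fields}\label{sec:construction}

We construct a random $V$ whose law depends on a parameter $\theta\in[0,1]$. It has two parts. The \emph{walls} remove probability mass, by an amount that depends on $\theta$. A sample lies outside the walls and sees at most their edges, and the edges look almost the same for every $\theta$. Further from the samples, the walls would reveal $\theta$. The \emph{shield} covers them there, and it can only be removed one layer per round.

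Throughout, $d$ is large, $B$ and $N$ are as in Theorem \ref{thm:main}, and
\begin{gather*}
k=B^6,\quad m=\lceil e^{10k}\rceil,\quad \delta=B^{-33},\quad \eta=B^{-8},\\
\alpha=B^2,\quad \beta=B^{60},\quad r_0=B^{-110}.
\end{gather*}
The letter $C$ and the constants in $O(\cdot)$ are absolute. We write $\|\cdot\|_{TV}$ for total variation, and $\varphi$ and $\bar\Phi$ for the standard Normal density and upper tail on $\R$.

\subsection{A local dictionary}

Let $\chi$ be the indicator of $[0,1]$ convolved with a fixed smooth probability density rescaled to have support in $[-\delta,\delta]$. Then $\sum_{n\in\mathbb Z}\chi(u-n)=1$ and $|\chi^{(j)}|\le C\delta^{-j}$ for $j\le3$. Let $W_1,\dots,W_m$ be $k\times d$ matrices with unit rows and let $b_1,\dots,b_m\in[0,1)^k$. For $a=(l,n)\in\{1,\dots,m\}\times\mathbb Z^k$, define
\[
\Psi_a(x)=m^{-1/2}\prod_{j=1}^k\chi\big((W_lx+b_l-n)_j\big).
\]
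These functions are nonnegative and satisfy
\begin{equation}\label{eq:unity}
\sum_a\Psi_a(x)=\sqrt m,\qquad \sigma^2(x):=\sum_a\Psi_a(x)^2\le1 .
\end{equation}
Put $\sigma_0^2=(\int\chi^2)^k\in[1-2k\delta,1]$. For $c=1,2$, let
\[
A_c(x)=\{(l,n):W_lx+b_l-n\in[-2c\delta,1+2c\delta]^k\}.
\]
For each $l$, this set has between $1$ and $2^k$ elements $(l,n)$. If $|y-x|\le\delta$ and $\Psi_a(y)\ne0$, then $a\in A_1(x)$.

Call $x$ \emph{regular} if $|x|\le\frac32\sqrt d$ and, for both $s\in\{\alpha,\beta\}$,
\[
|\sigma^2(sx)-\sigma_0^2|\le e^{-k},\qquad |A_2(sx)|\le(1+10k\delta)m .
\]
Call $x,y$ \emph{separated} if $|x-y|\ge\sqrt d$ and $A_2(sx)\cap A_2(sy)=\emptyset$ for both $s\in\{\alpha,\beta\}$.

\begin{proposition}[Existence of the dictionary]\label{prop:dictionary}
The $W_l$ and $b_l$ can be chosen so that the following hold.
\begin{itemize}
\item[(D1)] For all $x$ and all unit vectors $v$, $|\partial_v\Psi(x)|_2\le Ck/(\delta\sqrt d)$ and $|\partial_v^2\Psi(x)|_2\le Ck^2/(\delta^2d)$.
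\item[(D2)] If $|x-y|\ge B\sqrt d$, then $\sum_{a\in A_2(y)}\Psi_a(x)\le d^2m^{-1/2}$.
\item[(D3)] If $|x-y|\le\delta\sqrt d/k$, then $|A_1(x)\setminus A_2(y)|\le2^kd^2$.
\item[(D4)] The irregular points have $\gamma$-measure at most $e^{-k}$. The pairs that are not separated have $\gamma\otimes\gamma$-measure at most $e^{-k}$.
\end{itemize}
\end{proposition}
\begin{proof}See Appendix \ref{app:dictionary}.\end{proof}

We fix such a dictionary. The estimator is allowed to know it.

\subsection{The random density}

For $p=1,\dots,B$, let
\[
t_p=B^4p^2,\qquad \lambda_p=\prod_{1\le i\le B,\ i\ne p}\frac{i^2}{i^2-p^2}.
\]
The $\lambda_p$ are the Lagrange weights for evaluating a polynomial at zero from its values at the $t_p$. Therefore
\begin{equation}\label{eq:moments}
\sum_p\lambda_p=1,\qquad \sum_p\lambda_pt_p^j=0\quad(1\le j\le B-1).
\end{equation}
Direct calculation gives $|\lambda_p|=2(B!)^2/\{(B-p)!(B+p)!\}\le2$.

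All coefficients below are independent. There are $B$ \emph{shield fields}
\[
h_i(x)=\sum_a\zeta_{i,a}\Psi_a(\beta x),\qquad \zeta_{i,a}\sim \mathcal N(0,1).
\]
For each $p$, there are $\lceil B^2(3+\theta\lambda_p)t_p/\varphi(t_p)\rceil$ \emph{wall fields} of type $p$,
\[
g_f(x)=\sum_a\xi_{f,a}\Psi_a(\alpha x),\qquad \xi_{f,a}\sim \mathcal N(-\sigma_0t_p/\sqrt m,\,1).
\]
By \eqref{eq:unity}, a wall field of type $p$ has constant mean $-\sigma_0t_p$. The total number of fields is at most $e^{B^{12}}$. We call the law of the coefficients the \emph{prior}.

Define $\psi$ by $\psi(0)=0$ and $\psi'(u)=\min\{B^{15},(B^{15}-B^{-95}u)_+\}$. This function is nondecreasing, with $\psi(\eta/2)\ge k$ and $\sup\psi\le B^{125}$. Set
\begin{equation}\label{eq:F}
F=\max\Big\{0,\ \max_{1\le i\le B}B^{125}\big(h_i+4B(B+1-i)\big),\ \max_f\psi(g_f)\Big\}.
\end{equation}

We now cut off and smooth $F$. Let $\kappa(x)=\kappa_0(|x|^2/d)$, where $\kappa_0:\R\to[0,1]$ is a fixed smooth function equal to $1$ on $(-\infty,4]$ and to $0$ on $[9,\infty)$. Let $\rho$ be the uniform density on the ball of radius $r_0/2$ about the origin, convolved with a smooth probability density supported in that ball. Define
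\begin{equation}\label{eq:V}
U=(\kappa F)*\rho\ge0,\qquad V(x)=|x|^2/2+U(x).
\end{equation}
The answer to a query at $x$ is determined by $F$ on the $r_0$-ball about $x$. Since $\beta r_0\le\delta$, it depends only on shield coefficients in $A_1(\beta x)$ and wall coefficients in $A_1(\alpha x)$.

Let $\cE$ be the event that for every field $u$, with scale $s\in\{\alpha,\beta\}$, and every $|x|\le5\sqrt d$, the coefficients of $u$ in $A_2(sx)$ are within $d$ of their means and
\begin{equation}\label{eq:bounds}
|u(x)-Eu(x)|\le k\sqrt d,\qquad|\nabla u(x)|\le sB^{45},\qquad\|\nabla^2u(x)\|\le s^2B^{90}/\sqrt d .
\end{equation}
In particular, on $\cE$, if $|x|\le4\sqrt d$ and $|y-x|\le r_0$, then
\begin{equation}\label{eq:local}
|h_i(y)-h_i(x)|\le1,\qquad|g_f(y)-g_f(x)|\le\eta/2 .
\end{equation}

\begin{proposition}[Log-concavity]\label{prop:convex}
For every $\theta$, $\Pr(\cE^c)\le e^{-d}$. On $\cE$, we have $V\in\cV_d$, $U\le d$ and $|\nabla U|\le\sqrt d$.
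\end{proposition}
\begin{proof}See Appendix \ref{app:convex}.\end{proof}

\subsection{What the samples reveal}

A wall field $f$ is \emph{visible} at $x$ if $g_f(x)>-\eta$. The \emph{record} at $x$ is the unordered collection of vectors $(\xi_{f,a})_{a\in A_2(\alpha x)}$ over the visible fields, without their labels or types. Put
\[
T_f(x)=m^{-1/2}\sum_{a\in A_2(\alpha x)}\xi_{f,a}.
\]
The record is \emph{typical} if at most $k$ fields are visible and each of them has $g_f(x)\le\eta$ and $|T_f(x)|\le B^{-7}$.

Let $F^x$ be \eqref{eq:F} with only the wall fields visible at $x$ retained, and define
\[
w(x)=\mathbf 1\{x\text{ is regular and its record is typical}\}\,\exp\{-(F^x*\rho)(x)\}.
\]
The \emph{view} at $x$ consists of $x$, the shield coefficients in $A_2(\beta x)$ and the record. It determines $w(x)\in[0,1]$. Let $z_\theta=E_\theta\int w\,d\gamma$. Let $\Pi_\theta$ be the law of the view when $x$ and the coefficients are drawn from $\gamma\otimes\text{prior}$, reweighted by $w(x)/z_\theta$.

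\begin{proposition}[One sample]\label{prop:one}
There is a number $\Delta=1+O(1/B)$ such that, uniformly in $\theta\in[0,1]$:
\begin{itemize}
\item[(a)] $z_\theta\ge e^{-CB^5}$;
\item[(b)] $w\le e^{-U}$ on $\cE$, and $E_\theta\big[\mathbf 1_\cE\int(e^{-U}-w)\,d\gamma\big]\le Ce^{-k}$;
\item[(c)] $z_\theta=z_0e^{-B^2\Delta\theta}(1+O(e^{-4B}))$ and $\|\Pi_\theta-\Pi_0\|_{TV}=O(e^{-4B})$.
\end{itemize}
\end{proposition}
\begin{proof}See Appendix \ref{app:one}.\end{proof}

Part (c) uses both halves of \eqref{eq:moments}. The first identity makes the normalizing constant change with $\theta$, and the others keep the law of the view almost fixed.

Let $P_\theta$ be the joint law of the coefficients and of $N$ independent samples from $q_V$. Let $Q_\theta$ be the \emph{planted} measure, whose density with respect to $\text{prior}\otimes\gamma^{\otimes N}$ is
\begin{equation}\label{eq:planted}
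\mathbf 1\{\omega_1,\dots,\omega_N\text{ are pairwise separated}\}\prod_{j=1}^N\frac{w(\omega_j)}{z_\theta}.
\end{equation}
Separated points use disjoint sets of coefficients. So under $Q_\theta$ the views are independent draws from $\Pi_\theta$, with the outcome discarded unless the points are pairwise separated. In particular, $Q_\theta$ has total mass at most one.

\begin{proposition}[Many samples]\label{prop:many}
For every $\theta$, $\|P_\theta-Q_\theta\|_{TV}\le e^{-k/5}$. With prior probability at least $1-e^{-k/5}$, the event $\cE$ holds and $Z_V=(2\pi)^{d/2}z_\theta(1+O(e^{-k/4}))$.
\end{proposition}
\begin{proof}See Appendix \ref{app:many}.\end{proof}

\subsection{What the queries reveal}

\begin{proposition}[Adaptive queries]\label{prop:queries}
For every $(N,B)$-estimator and every $\theta\in[0,1]$, the laws of the output under $P_\theta$ and $P_0$ are within $e^{-B}$ in total variation.
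\end{proposition}
\begin{proof}See Appendix \ref{app:queries}.\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Draw $\theta$ uniformly from $[0,1]$, and then draw $V$ and the samples from $P_\theta$. Let $L_0=\log((2\pi)^{d/2}z_0)$. By Propositions \ref{prop:one} and \ref{prop:many},
\[
|\log Z_V-(L_0-B^2\Delta\theta)|\le1
\]
except with probability $e^{-k/5}$. By Proposition \ref{prop:queries}, the law of $(\theta,\hat L)$ is within $e^{-B}$ of a law under which $\theta$ is uniform and independent of $\hat L$. Hence
\[
\Pr(|\hat L-\log Z_V|\le B)\le\frac{2(B+1)}{B^2\Delta}+e^{-B}+e^{-k/5}=\frac{2+o(1)}B .
\]
Conditionally on $\cE$, this probability is still at most $3/B$. By Proposition \ref{prop:convex}, some realization $V\in\cV_d$ satisfies the same bound.
\end{proof}

\section{Example 1: Learned transformations}\label{sec:learned}

Theorem \ref{thm:main} applies to $f$-GB when it is trained for fewer than $B$ steps. Longer training does not help, as long as the learned transformation makes no calls to the target when it is applied. Take $q_1=\gamma$ and $q_2=q_V$. Training then produces a transformed reference density $\hat q$, which is a function of the samples and the answers. This also covers bijective transformations of both densities, since \eqref{eq:re} is invariant under a common bijection.

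\begin{proposition}[Overlap after training]\label{prop:overlap}
For every $(N,N)$-estimator whose output is a probability density $\hat q$, there is a $V\in\cV_d$ such that, with probability at least $1-e^{-B}$,
\[
\int\min(\hat q,q_V)\le e^{-B^2/4}\qquad\text{and}\qquad RE^2(\hat q,q_V)\ge\frac{e^{B^2/4}}{n}-2
\]
for all $n_1,n_2\ge1$.
\end{proposition}
\begin{proof}See Appendix \ref{app:examples}.\end{proof}

The proposition holds for every architecture and every training objective. An exact transport from $\gamma$ to $q_V$ exists, but it cannot be learned at polynomial cost.

\section{Example 2: The volume of a convex body}\label{sec:volume}

The next result strengthens the theorem of \citet{eldan} by allowing membership queries.

\begin{proposition}[Random points and membership queries]\label{prop:volume}
Let $D$ be sufficiently large, $d=\lfloor D/51\rfloor$ and $B=\lfloor d^{1/700}\rfloor$. Suppose an algorithm receives $\lfloor e^B\rfloor$ independent uniform points from a convex body $K\subset\R^D$ and makes at most $e^B$ membership queries in $B$ rounds. Then, for some $K$ lying between the centred balls of radii $1/2$ and $\sqrt D$, its output is within a factor $e^B$ of $\mathrm{vol}(K)$ with probability at most $3/B$.
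\end{proposition}
\begin{proof}See Appendix \ref{app:examples}.\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have shown that exact samples do not remove the need for polynomially many rounds of density evaluation when estimating a log-concave normalizing constant. No choice of bridge function, transformation or post-processing gives a shallow estimator the polynomial guarantee that annealing has on this class. Such a guarantee must use more about the target than smoothness and strong log-concavity.

\subsection{Limitations and future works}

The result is a worst-case asymptotic statement. The exponent $1/700$ is too small for it to give useful numbers in practical dimensions, and the optimal exponent remains open. The hard densities also have a condition number polynomial in $d$. For bounded condition number, parallel samplers run in polylogarithmically many rounds \citep{anari}, and we do not know whether samples and a constant number of rounds suffice for the normalizing constant in that case. Finally, our densities have very long descriptions. It would be of interest to prove a computational version of Theorem \ref{thm:main} for densities that can be evaluated in polynomial time.

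\newpage
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
\appendix

\section{Proofs}

We repeatedly use $\sqrt d\ge B^{350}$ and $\log d=O(\log B)$.

\subsection{Proof of Proposition \ref{prop:dictionary}}\label{app:dictionary}

Choose the rows $w_{lj}$ of $W_l$ uniformly on the unit sphere and the $b_l$ uniformly on $[0,1)^k$, all independently. We show that each property holds with probability $1-o(1)$.

\emph{(D1).} For fixed $l$, the vector $(\sqrt m\,\Psi_{l,n}(x))_n$ is a tensor product of $k$ vectors of the form $(\chi(u-n))_{n\in\mathbb Z}$. Each has norm at most $1$, and its first two derivatives in $u$ have norms at most $C/\delta$ and $C/\delta^2$. The product rule gives
\[
|\partial_v^j\Psi(x)|_2^2\le\frac{C}{m\delta^{2j}}\sum_l|W_lv|_1^{2j},\qquad j=1,2.
\]
The tensor $(mk)^{-1}\sum_{l,j}w_{lj}^{\otimes4}$ has expected squared Frobenius distance at most $1/m$ from its mean. The mean takes the value $3/(d(d+2))$ at $v^{\otimes4}$ for each unit $v$. By Markov's inequality, with probability $1-o(1)$ we have $(mk)^{-1}\sum_{l,j}\langle w_{lj},v\rangle^4\le4/d^2$ for all unit $v$. H\"older's inequality gives $m^{-1}\sum_l|W_lv|_1^4\le4k^4/d^2$, and both bounds follow.

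\emph{(D2) and (D3).} For a unit vector $v$ and a uniform row $w$, we use the standard bounds
\[
\Pr(|\langle w,v\rangle|\le u)\le u\sqrt d,\qquad\Pr(|\langle w,v\rangle|>u)\le2e^{-du^2/2}.
\]
Call $l$ exceptional for $v$ if $|W_lv|_\infty\le3/(B\sqrt d)$ or $|W_lv|_\infty>k/\sqrt d$. This has probability at most $(3/B)^k+2ke^{-k^2/2}\le1/(2m)$. So the probability that $v$ has at least $d^2$ exceptional indices is at most $2^{-d^2}$. Take a $1/(B\sqrt d)$-net of the sphere with at most $(3B\sqrt d)^d$ points. With probability $1-o(1)$, every net point has fewer than $d^2$ exceptional indices.

Given $x\ne y$, let $v$ be a net point nearest to $(x-y)/|x-y|$. Suppose $|x-y|\ge B\sqrt d$. If $\Psi_{l,n}(x)\ne0$ for some $(l,n)\in A_2(y)$, then $|W_l(x-y)|_\infty\le2$, so $l$ is exceptional for $v$. Each $l$ contributes at most $m^{-1/2}$ to the sum in (D2), which proves (D2).

Suppose instead that $|x-y|\le\delta\sqrt d/k$. If $(l,n)\in A_1(x)\setminus A_2(y)$, then $|W_l(x-y)|_\infty>2\delta$, so $l$ is again exceptional for $v$. Each $l$ contributes at most $2^k$ indices, which proves (D3).

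\emph{(D4).} For fixed $x$, $\sigma^2(x)$ is an average of $m$ independent variables in $[0,1]$ with mean $\sigma_0^2$. Similarly, $|A_2(x)|/m$ is an average of $m$ independent variables in $[1,2^k]$ with mean $(1+8\delta)^k\le1+9k\delta$. By Chebyshev's inequality, a fixed $x$ with $|x|\le\frac32\sqrt d$ is irregular with probability at most $e^{-7k}$.

A fixed pair with $|x-y|\ge\sqrt d$ fails to be separated only if $|W_l(sx-sy)|_\infty\le2$ for some $l$ and some $s\in\{\alpha,\beta\}$. This has probability at most $2m(2/\alpha)^k\le e^{-7k}$. Finally, the sets $\{|x|>\frac32\sqrt d\}$ and $\{|x-y|<\sqrt d\}$ have Gaussian measure at most $e^{-d/16}$. Fubini's theorem and Markov's inequality give (D4). \qed

\subsection{Proof of Proposition \ref{prop:convex}}\label{app:convex}

For each field, at most $m(12\beta\sqrt d)^k\le e^{B^7}$ coefficients appear in the definition of $\cE$. By a union bound, all these coefficients of all fields are within $d$ of their means, except with probability $e^{-d^2/3}$. In that case every directional derivative of order at most three of every centred field is bounded by $e^{12k}$ on $\{|x|\le5\sqrt d\}$.

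Take an $e^{-13k}$-net of the pairs $(x,v)$ with $|x|\le5\sqrt d$ and $|v|=1$, of size at most $e^{30kd}$. By \eqref{eq:unity} and (D1), the variables $u(x)-Eu(x)$, $\partial_vu(x)$ and $\partial_v^2u(x)$ are centred Gaussians with standard deviations at most
\[
1,\qquad Csk/(\delta\sqrt d),\qquad Cs^2k^2/(\delta^2d).
\]
Each exceeds $k^{2/3}\sqrt d$ times this bound in absolute value with probability at most $2\exp(-k^{4/3}d/2)$. Take a union bound over the net and the fields, and pass from the net to all $(x,v)$ using the derivative bound above. Since $k^2/\delta=B^{45}$, this gives \eqref{eq:bounds} and $\Pr(\cE^c)\le e^{-d}$.

Now assume $\cE$. The function $F$ is a maximum of finitely many terms $G$, each with a locally Lipschitz gradient. On $\{|x|\le5\sqrt d\}$, every term satisfies
\[
|G|\le2B^{131}\sqrt d,\qquad|\nabla G|\le B^{230}.
\]
A shield term has $\|\nabla^2G\|\le B^{335}/\sqrt d$. A wall term has, almost everywhere,
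\[
\|\nabla^2G\|\le B^{-95}(B^{47})^2+B^{15}B^{94}/\sqrt d\le2/B .
\]
Since $|\nabla\kappa|\le C/\sqrt d$ and $\|\nabla^2\kappa\|\le C/d$, each $\kappa G$ is $2B^{230}$-Lipschitz on $\R^d$ and has Hessian at least $-(3/B)I$ almost everywhere. As $\kappa\ge0$, we have $\kappa F=\max_G\kappa G$. Hence $\kappa F+3|x|^2/(2B)$ is convex, and so $\nabla^2V\succeq(1-3/B)I$.

For unit $v$, $\int|\partial_v\rho|\le C\sqrt d/r_0$, because the ratio of the volumes of the unit balls in dimensions $d-1$ and $d$ is $O(\sqrt d)$. Thus $\|\nabla^2U\|\le CB^{340}\sqrt d\le d/2$. Also $U=0$ for $|x|\ge4\sqrt d$, so $V\in\cV_d$. The bounds on $U$ and $\nabla U$ follow from those on $\kappa G$. \qed

\subsection{Proof of Proposition \ref{prop:one}}\label{app:one}

Fix a regular $x$, and write $A=A_2(\alpha x)$ and $\sigma=\sigma(\alpha x)$. A field of type $p$ is visible with probability
\begin{equation}\label{eq:visible}
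\bar\Phi\Big(\frac{\sigma_0t_p-\eta}{\sigma}\Big)=\bar\Phi(t_p-\eta/\sigma_0)\,(1+O(e^{-k/2}))\le e^{-B^8/3}.
\end{equation}
Let $c_p=t_p\bar\Phi(t_p-\eta/\sigma_0)/\varphi(t_p)$. The Mills ratio bounds give $c_p=1+O(t_p^{-2}+\eta t_p)=1+O(B^{-2})$. Define
\[
\Delta=\sum_p\lambda_pc_p=1+O(1/B).
\]
The expected number of visible fields is at most $6B^3$.

\emph{(a).} No wall field is visible with probability at least $e^{-12B^3}$. Independently, all $h_i(x)\le-5B^2$ with probability at least $e^{-CB^5}$. If these events and $\cE$ hold, then $w(x)=1$ by \eqref{eq:local}. Subtract $\Pr(\cE^c)\le e^{-d}$ and integrate over regular $x$.

\emph{(b).} On $\cE$, invisible fields are negative on the $r_0$-ball about $x$. So $F^x=F=\kappa F$ there, and $w(x)=e^{-U(x)}$ whenever the record is typical. If the record is not typical, one of three things happens.

First, some $g_f(x)$ may exceed $\eta$. Then $U(x)\ge\psi(\eta/2)\ge k$ on $\cE$. Second, more than $k$ fields may be visible. This has probability at most $(6B^3)^k/k!\le e^{-k}$. Third, some field may have $|T_f(x)-g_f(x)|>B^{-7}/2$. By \eqref{eq:unity}, this difference is Gaussian with variance
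\[
|A|/m-2+\sigma^2\le10k\delta=10B^{-27},
\]
and its mean has absolute value $\sigma_0t_p(|A|/m-1)\le10B^{-21}$. The third event therefore has probability at most $2e^{B^{12}}e^{-B^{13}/320}\le e^{-k}$. Irregular points contribute at most $e^{-k}$ by (D4). This proves (b).

\emph{(c).} The record is a point process on $\R^A$ to which each field independently contributes at most one point. Coupling each Bernoulli count with a Poisson count of the same mean changes its law by at most the sum of the squared visibility probabilities. Removing the ceilings from the numbers of fields changes the total intensity by at most $Be^{-B^8/3}$. By \eqref{eq:visible}, the record is therefore within $e^{-k}$ in total variation of a Poisson process with the unrounded intensity, which we call $\nu_\theta$.

We compute this intensity. At $\xi\in\R^A$, put $T=m^{-1/2}\sum_a\xi_a$. A type $p$ coefficient vector has density $\exp\{-\sigma_0t_pT-\sigma_0^2t_p^2|A|/(2m)\}$ with respect to the standard Normal law on $\R^A$. So, on the set of visible vectors, $\nu_\theta$ has density
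\begin{equation}\label{eq:intensity}
\sqrt{2\pi}\,B^2\sum_p(3+\theta\lambda_p)\,t_pJ(t_p),\qquad J(t)=\exp(-\sigma_0Tt-\epsilon t^2/2),
\end{equation}
where $\epsilon=\sigma_0^2|A|/m-1$ satisfies $|\epsilon|\le10B^{-27}$.

Suppose $|T|\le B^{-7}$. Then $|J|\le e^2$ on the complex disc $|t|\le B^7$. By Cauchy's estimates, the Taylor polynomial $J_0$ of degree $B-2$ satisfies $|J-J_0|\le2e^2B^{-(B-1)}$ for $|t|\le B^6$. By \eqref{eq:moments}, $\sum_p\lambda_pt_pJ_0(t_p)=0$. Consequently
\[
\Big|\sum_p\lambda_pt_pJ(t_p)\Big|\le B^{-B/2},\qquad\text{while}\qquad\sum_p3t_pJ(t_p)\ge1 .
\]
Thus $|d\nu_\theta/d\nu_0-1|\le B^{-B/2}$ at every point of a typical record. By \eqref{eq:visible}, the total masses satisfy $|\nu_\theta|-|\nu_0|=B^2\Delta\theta+O(e^{-k/3})$. On typical records, the likelihood ratio of the two Poisson processes is therefore
\[
e^{-(|\nu_\theta|-|\nu_0|)}\prod_{\xi\in\text{record}}\frac{d\nu_\theta}{d\nu_0}(\xi)=e^{-B^2\Delta\theta}\big(1+O(e^{-4B})\big).
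\]

The point $x$ and the shield coefficients have a law that does not depend on $\theta$, and $w$ vanishes unless the record is typical. Hence, for every measurable set $S$ of views,
\[
z_\theta\Pi_\theta(S)=e^{-B^2\Delta\theta}\big(1+O(e^{-4B})\big)\,z_0\Pi_0(S)+O(e^{-k}).
\]
By (a), $e^{-k}/z_\theta\le e^{-4B}$. Taking $S$ to be the whole space gives the formula for $z_\theta$. Dividing by that formula gives the total variation bound. \qed

\subsection{Proof of Proposition \ref{prop:many}}\label{app:many}

Let $Y=\int w\,d\gamma$ and $\bar Z=\int e^{-U}d\gamma=(2\pi)^{-d/2}Z_V$. For separated $x,y$, the variables $w(x)$ and $w(y)$ are independent. So (D4) gives $\mathrm{Var}(Y)\le e^{-k}$. By Chebyshev's inequality, Markov's inequality and Proposition \ref{prop:one}(b), the event
\[
\mathcal G=\cE\cap\{|Y-z_\theta|\le e^{-k/3}\}\cap\{0\le\bar Z-Y\le e^{-k/3}\}
\]
has prior probability $1-O(e^{-k/3})$. By Proposition \ref{prop:one}(a), on $\mathcal G$ both $Y$ and $\bar Z$ equal $z_\theta(1+O(e^{-k/4}))$. This proves the second statement.

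The density of $P_\theta$ with respect to $\text{prior}\otimes\gamma^{\otimes N}$ is $\prod_j(e^{-U(\omega_j)}/\bar Z)$. Comparing with \eqref{eq:planted} gives $Q_\theta\le(1+O(Ne^{-k/4}))P_\theta$ on $\mathcal G$. For fixed coefficients in $\mathcal G$, the integral of \eqref{eq:planted} over the samples is at least
\[
(Y^N-N^2e^{-k}Y^{N-2})/z_\theta^N=1-O(Ne^{-k/4}).
\]
So $Q_\theta(\mathcal G)\ge1-O(Ne^{-k/4})$. Since $Q_\theta$ has mass at most one, $\|P_\theta-Q_\theta\|_{TV}=O(Ne^{-k/4})\le e^{-k/5}$. \qed

\subsection{Proof of Proposition \ref{prop:queries}}\label{app:queries}

By Proposition \ref{prop:many} we may work under $Q_\theta$, and $Q_\theta(\cE^c)\le2e^{-k/5}$. We may also fix the seed of the estimator.

Let $\mathcal F_0$ be generated by the $N$ views together with the labels of the visible fields. The density \eqref{eq:planted} is $\mathcal F_0$-measurable. So, given $\mathcal F_0$, the fields are independent and have the following laws. The shield coefficients outside the views are independent standard Normals. The coefficients of a wall field $f$ outside the records have their prior law conditioned on the event
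\[
I_f=\{g_f(\omega_j)\le-\eta\text{ for every }j\text{ whose record does not contain }f\}.
\]
By \eqref{eq:visible}, $I_f$ has prior probability at least $1-Ne^{-B^8/3}\ge1/2$.

\medskip\noindent\emph{Step 1: a simulated oracle.} Call a query $x$ in round $\ell$ \emph{near} $\omega_j$ if
\[
|x-\omega_j|\le\ell B^{-59}\sqrt d .
\]
By separation, there is at most one such $j$. If there is none, call the query \emph{far}. The simulated oracle answers using \eqref{eq:V}, with the following changes to \eqref{eq:F}:
\begin{itemize}
\item at a query near $\omega_j$, it keeps all shield fields but only the wall fields visible at $\omega_j$;
\item at a far query in round $\ell$, it keeps only $h_1,\dots,h_\ell$ and no wall fields.
\end{itemize}
To answer at $x$, it \emph{reads} the coefficients of the retained fields in $A_1(\beta x)$ or $A_1(\alpha x)$, according to their scale. The coefficients in the views count as read at the start. The queries of each round depend only on the samples and on what has already been read.

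We run the estimator against this oracle. Steps 2 and 3 show that, with high probability, all the answers are the true ones. By induction on the rounds, the true and simulated runs then coincide. Queries with $|x|>4\sqrt d$ are always answered correctly, so we ignore them.

\medskip\noindent\emph{Step 2: far queries.} Let $x$ be a far query in round $\ell$, and let $i\ge\ell$. Earlier far queries have not read $h_i$. So every coefficient of $h_i$ read before round $\ell$ lies in some $A_2(\beta y)$, where $y$ is a sample or an earlier near query. There are at most $2N$ such points. Each is within $(\ell-1)B^{-59}\sqrt d$ of a sample, and so $|\beta x-\beta y|\ge B\sqrt d$.

By (D2), on $\cE$ these coefficients contribute at most $2Nd^3m^{-1/2}\le1$ to $|h_i(x)|$. Given the past, the unread coefficients contribute a centred Gaussian of variance at most one. Therefore, outside $\cE^c$ and an event of probability at most $2NBe^{-(B-1)^2/2}$, we have
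\[
|h_i(x)|\le B\qquad\text{for every far query }x\text{ in any round }\ell\text{ and all }i\ge\ell .
\]

By \eqref{eq:local}, these fields are then bounded by $B+1$ on the $r_0$-ball about $x$. Successive offsets in \eqref{eq:F} differ by $4B>2(B+1)$, so on that ball the $\ell$th shield term exceeds all later shield terms. It is also at least $B^{125}(3B-1)$, which exceeds every wall term. The simulated answer is correct.

\medskip\noindent\emph{Step 3: near queries.} Let $x$ be near $\omega_j$, and let $f$ be invisible at $\omega_j$. By \eqref{eq:unity},
\begin{equation}\label{eq:increment}
g_f(x)-g_f(\omega_j)=\sum_a\bar\xi_{f,a}\{\Psi_a(\alpha x)-\Psi_a(\alpha\omega_j)\},
\end{equation}
where $\bar\xi_{f,a}$ is $\xi_{f,a}$ minus its prior mean. Split the sum into the coefficients read before the current round and the rest.

Coefficients of $f$ have been read only at samples where $f$ is visible and at queries near those samples. All these points are at distance at least $\sqrt d/2$ from both $x$ and $\omega_j$. By (D2), on $\cE$ the read part of \eqref{eq:increment} is at most $4Nd^3m^{-1/2}\le\eta/4$.

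For the unread part, fix $\mathcal F_0$ and all other fields, and drop the conditioning on $I_f$. Any probability bound obtained in this way holds under the conditioning after multiplication by two. Given the past, the unread part is now a centred Gaussian. Since $|\alpha x-\alpha\omega_j|\le B^{-56}\sqrt d$, (D1) bounds its standard deviation by $CB^{-17}$. It exceeds $\eta/4$ with probability at most $e^{-B^{18}/C}$. The union over all queries and fields has probability at most $2Ne^{B^{12}}e^{-B^{18}/C}\le e^{-k}$.

Outside this event, and on $\cE$, we have $g_f(x)\le-\eta/2$. By \eqref{eq:local}, $\psi(g_f)\le0$ on the $r_0$-ball about $x$. So the omitted fields do not affect $F$ there, and the simulated answer is correct.

\medskip\noindent\emph{Step 4: the simulated run carries almost no information about $\theta$.} Apart from the views and the standard Normal shield coefficients, the simulated oracle uses only further coefficients of visible wall fields. There are at most $Nk$ such fields, because all records are typical under $Q_\theta$. We make three changes.

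First, we discard the event that some field is visible at two samples. Let $p_f$ be the supremum over regular $x$ of the prior probability that $f$ is visible at $x$. Since $w\le1$, \eqref{eq:visible} and Proposition \ref{prop:one}(a) bound the measure of this event by
\[
N^2\sum_f(p_f/z_\theta)^2\le CN^2B^3e^{-B^8/3}z_\theta^{-2}\le e^{-k}.
\]
Second, we drop the conditioning on $I_f$ for every visible field. This costs at most $N^2ke^{-B^8/3}\le e^{-k}$ in total variation.

Third, we set to zero the means of the coefficients of visible fields outside the records. By (D3), a near query reads at most $k2^kd^2$ of them. By the chain rule, the Kullback--Leibler divergence between the runs before and after this change is at most
\[
Nk2^kd^2\,\frac{B^{12}}{2m}\le e^{-8k}.
\]
By Pinsker's inequality, the cost in total variation is at most $e^{-k}$.

After these changes, every further coefficient that is read is an independent standard Normal. The answers are symmetric in the fields of each record, so labels and types play no role. The output is therefore obtained from $N$ independent draws of $\Pi_\theta$ by a randomized rule that does not depend on $\theta$, up to the errors already counted. By Proposition \ref{prop:one}(c), its laws for $\theta$ and for $0$ differ by $O(Ne^{-4B})$. Adding all the errors gives at most $e^{-B}$. \qed

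\subsection{Proofs of Propositions \ref{prop:overlap} and \ref{prop:volume}}\label{app:examples}

\begin{proof}[Proof of Proposition \ref{prop:overlap}]
Take $\theta=0$ and use the true oracle. Let $S$ be the set of $x$ such that $|x|\le\frac32\sqrt d$, $h_1(x)\le-B$, and $x$ is further than $B^{-59}\sqrt d$ from all samples and queries.

Under $Q_0$, condition on the seed, on $\mathcal F_0$ and on all coefficients read by the oracle. This determines $\hat q$. As in Step 2 above, at a point $x$ satisfying the norm and distance conditions, the read coefficients contribute at most $1$ to $|h_1(x)|$ on $\cE$, and the rest contribute a centred Gaussian of variance at most one. Integrating against $\hat q$ and returning to $P_0$ gives
\[
E\,\hat q(S)\le e^{-(B-1)^2/2}+Ce^{-k/5}.
\]

On the event $\mathcal G$ of Appendix \ref{app:many}, $q_V\le(2/z_0)e^{-U}\gamma$. The set $\{|x|>\frac32\sqrt d\}$ and each of the at most $2N$ excluded balls have $\gamma$-measure at most $e^{-d/16}$. At all other points outside $S$, we have $h_1>-B$, and so $U\ge k$ by \eqref{eq:F} and \eqref{eq:local}. Thus $q_V(S^c)\le Ce^{-k}/z_0\le e^{-k/2}$ on $\mathcal G$.

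Since $\int\min(\hat q,q_V)\le\hat q(S)+q_V(S^c)$, some $V\in\cV_d$ has $E\int\min(\hat q,q_V)\le e^{-B^2/3}$. Markov's inequality gives the first claim. The second follows from \eqref{eq:re}, the bound
\[
\frac{\hat q\,q_V}{s_1\hat q+s_2q_V}\le\frac{\min(\hat q,q_V)}{s_1s_2},
\]
and $ns_1s_2\ge1/2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:volume}]
Let $d'=D-d\ge50d$. For $V$ as in \eqref{eq:V}, define
\[
K_V=\{(x,y)\in\R^d\times\R^{d'}:\ |x|\le4\sqrt d,\ |y|\le e^{-V(x)/d'}\}.
\]
On $\cE$ and for $|x|\le4\sqrt d$, Proposition \ref{prop:convex} gives $0\le V\le9d$ and $|\nabla V|\le5\sqrt d$. Hence $\nabla V\nabla V^\top/d'\preceq\frac12I\preceq\nabla^2V$, so $e^{-V/d'}$ is concave there. Thus $K_V$ is convex and lies between the stated balls. Its volume is a known constant times $Z_V\,q_V(|x|\le4\sqrt d)$.

On $\mathcal G$, we have $q_V(|x|>4\sqrt d)\le e^{-d}$. A sample $\omega\sim q_V$ with $|\omega|\le4\sqrt d$ and one query for $V(\omega)$ yield a uniform point of $K_V$: draw $y$ uniformly from the ball of radius $e^{-V(\omega)/d'}$. A membership query is answered by one query to $V$.

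The queries at the samples do not require an extra round. Under $Q_\theta$ and on $\cE$, we have $V(\omega_j)=|\omega_j|^2/2-\log w(\omega_j)$, which is a function of the view at $\omega_j$. The proof of Proposition \ref{prop:queries} conditions on the views from the start, so it applies unchanged to an estimator that receives these values with its samples. The averaging argument in the proof of Theorem \ref{thm:main} now bounds the success probability by $(2+o(1))/B$, and some $K_V$ with $V$ in $\cE$ satisfies the claim.
\end{proof}

\begin{thebibliography}{}

\bibitem[Achlioptas and Coja-Oghlan, 2008]{achlioptas}
Achlioptas, D. and Coja-Oghlan, A. (2008). Algorithmic barriers from phase transitions. In {\em IEEE Symposium on Foundations of Computer Science}.

\bibitem[Anari et~al., 2024]{anari}
Anari, N., Chewi, S., and Vuong, T.-D. (2024). Fast parallel sampling under isoperimetry. In {\em Conference on Learning Theory}.

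\bibitem[Bennett, 1976]{bennett}
Bennett, C.~H. (1976). Efficient estimation of free energy differences from Monte Carlo data. {\em Journal of Computational Physics}, 22:245--268.

\bibitem[Bubeck et~al., 2019]{bubeck}
Bubeck, S., Jiang, Q., Lee, Y.~T., Li, Y., and Sidford, A. (2019). Complexity of highly parallel non-smooth convex optimization. In {\em Advances in Neural Information Processing Systems}.

\bibitem[Datar et~al., 2004]{datar}
Datar, M., Immorlica, N., Indyk, P., and Mirrokni, V.~S. (2004). Locality-sensitive hashing scheme based on $p$-stable distributions. In {\em Symposium on Computational Geometry}.

\bibitem[Eldan, 2011]{eldan}
Eldan, R. (2011). A polynomial number of random points does not determine the volume of a convex body. {\em Discrete \& Computational Geometry}, 46:29--47.

\bibitem[Ge et~al., 2020]{ge}
Ge, R., Lee, H., and Lu, J. (2020). Estimating normalizing constants for log-concave distributions: algorithms and lower bounds. In {\em ACM Symposium on Theory of Computing}.

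\bibitem[Gelman and Meng, 1998]{gelman}
Gelman, A. and Meng, X.-L. (1998). Simulating normalizing constants: from importance sampling to bridge sampling to path sampling. {\em Statistical Science}, 13:163--185.

\bibitem[Jia and Seljak, 2020]{jia}
Jia, H. and Seljak, U. (2020). Normalizing constant estimation with Gaussianized bridge sampling. In {\em Symposium on Advances in Approximate Bayesian Inference}.

\bibitem[Meng and Schilling, 2002]{mengschilling}
Meng, X.-L. and Schilling, S. (2002). Warp bridge sampling. {\em Journal of Computational and Graphical Statistics}, 11:552--586.

\bibitem[Meng and Wong, 1996]{mengwong}
Meng, X.-L. and Wong, W.~H. (1996). Simulating ratios of normalizing constants via a simple identity: a theoretical exploration. {\em Statistica Sinica}, 6:831--860.

\bibitem[Micaletto, 2026]{micaletto}
Micaletto, G. (2026). Finite-sample bounds for estimating normalizing constants by classification. arXiv:2610.17403.

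\bibitem[Micaletto and Vehtari, 2025]{diagnostics}
Micaletto, G. and Vehtari, A. (2025). Bridge sampling diagnostics. arXiv:2508.14487.

\bibitem[Neal, 2001]{neal}
Neal, R.~M. (2001). Annealed importance sampling. {\em Statistics and Computing}, 11:125--139.

\bibitem[Nemirovski, 1994]{nemirovski}
Nemirovski, A. (1994). On parallel complexity of nonsmooth convex optimization. {\em Journal of Complexity}, 10:451--463.

\bibitem[Polanska et~al., 2024]{polanska}
Polanska, A., Price, M.~A., Piras, D., Spurio~Mancini, A., and McEwen, J.~D. (2024). Learned harmonic mean estimation of the Bayesian evidence with normalizing flows. arXiv:2405.05969.

\bibitem[Rahimi and Recht, 2007]{rahimi}
Rahimi, A. and Recht, B. (2007). Random features for large-scale kernel machines. In {\em Advances in Neural Information Processing Systems}.

\bibitem[Raskhodnikova et~al., 2009]{raskhodnikova}
Raskhodnikova, S., Ron, D., Shpilka, A., and Smith, A. (2009). Strong lower bounds for approximating distribution support size and the distinct elements problem. {\em SIAM Journal on Computing}, 39:813--842.

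\bibitem[Wang et~al., 2022]{wang}
Wang, L., Jones, D.~E., and Meng, X.-L. (2022). Warp bridge sampling: the next generation. {\em Journal of the American Statistical Association}, 117:835--851.

\bibitem[Wu and Yang, 2019]{wuyang}
Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. {\em Annals of Statistics}, 47:857--883.

\bibitem[Xing, 2021]{xing}
Xing, H. (2021). Improving Bridge estimators via $f$-GAN. arXiv:2106.07462.

\bibitem[Zhou et~al., 2025]{zhou}
Zhou, H., Wang, B., and Sugiyama, M. (2025). The adaptive complexity of parallelized log-concave sampling. In {\em International Conference on Learning Representations}.

\end{thebibliography}

\end{document}
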